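# The Hardness of Learning Minimum-Error Augmented Bayes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An Augmented Bayes Network extends the naive Bayes classifier by a forest of arcs among the attributes. Keogh and Pazzani, who introduced these networks, searched heuristically for a forest of low misclassification error. Hamine and Helman showed that a greedy algorithm finds an optimal forest when error is replaced by the MDL score. In this paper we show that no such guarantee, even an approximate one, extends to the original criterion. For every $\varepsilon>0$, it is NP-hard to distinguish data on which some MDL-optimal network classifies every instance correctly from data on which every Augmented Bayes Network misclassifies a $1-\varepsilon$ fraction of the instances. This holds for binary attributes and two classes of equal size, with maximum likelihood or smoothed parameters, and for training or leave-one-out error. Under the Strong Exponential Time Hypothesis, we also show that optimizing error or conditional likelihood on $n$ attributes requires time $n^{(1-o(1))n}$, essentially the cost of trying every forest.

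## 1 Introduction

A classifier predicts the class of an instance from its attribute values, and it is judged by how often the prediction is wrong. A Bayesian network classifier is usually built by choosing a structure and then reading its parameters off the counts in a training set. The naive Bayes classifier uses a fixed structure, in which the attributes are independent given the class. Adding a few arcs between the attributes often makes it more accurate.

The question is how to choose these arcs. Friedman, Geiger and Goldszmidt [7] require them to form a spanning tree (the TAN structure) and find the best tree under the MDL score in polynomial time. Keogh and Pazzani [14] allow any forest, and search for one of low leave-one-out error, with no guarantee of optimality. Hamine and Helman [11] keep the forests but return to MDL, for which a thresholded form of Kruskal's algorithm is optimal. MDL, however, measures the fit of the joint distribution, and it was already observed in [7] that this can be a poor guide to classification. Later authors therefore keep the count-based parameters and choose the structure by a discriminative score. Grossman and Domingos [9] use hill climbing on conditional likelihood. Pernkopf and Bilmes [19] give heuristics for the classification rate, and note the absence of formal hardness results for discriminative structure learning. Peharz and Pernkopf [18] maximize a soft margin by branch and bound. Roth and Pernkopf [21] again point to the lack of a polynomial time algorithm for discriminative TAN learning.

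The hardness results we know of concern other problems. Those of Chickering [3], Dasgupta [4] and Meek [17] are for generative scores, under which forests are easy. Greiner, Su, Shen and Zhou [8] treat the optimization of parameters in a fixed network. For halfspaces with freely chosen weights, Guruswami and Raghavendra [10] and Feldman, Gopalan, Khot and Ponnuswami [6] show that accuracy $1-\varepsilon$ is hard to distinguish from $1/2+\varepsilon$. In that setting a perfect classifier, when one exists, can be found by linear programming. In ours the data dictate the weights, and the learner chooses only the arcs.

In this paper we determine both the constant-factor approximability and the exact exponent of Keogh and Pazzani's problem. Even when one of the MDL-optimal networks makes no errors, it is NP-hard to find any augmenting forest that is right on 1% of a balanced training set. Under the Strong Exponential Time Hypothesis, exhaustive search is essentially the best exact algorithm. Section 2 defines the problem and states the results, and Section 3 lists the facts we use. Section 4 relates classification to linear inequalities on forests. Section 5 gives the reductions, and Section 6 proves them correct.

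## 2 Augmented Bayes Networks

The attributes $X_1,\dots,X_n$ take values in $\{0,1\}$, and the class $C$ takes the values $\pm1$, written $+$ and $-$. A training set is a list of $N$ labeled instances. It is *balanced* if each class has $N/2$ of them. An Augmented Bayes Network (ABN) is an acyclic network in which

- $C$ has no parent and is a parent of every attribute, and
- each attribute has at most one further parent.

Without their directions, the arcs between attributes form a forest $F$. The ABN is a TAN if $F$ is a spanning tree.

The maximum likelihood value of each parameter is a ratio $k/k'$ of two counts. We allow any estimate
$$(k+\xi)/(k'+\xi'),\qquad |\xi|,|\xi'|\le\alpha,$$
where $\alpha$ is a fixed integer. The offsets are computable in polynomial time and may depend on the parameter and on the labeled instance being classified. This covers maximum likelihood, Laplace smoothing, the smoothing of [7], and the leave-one-out version of each. Our results hold for every fixed estimator of this form.

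The *margin* of an ABN on an instance $(x,y)$ is $\log\bigl(P(x,y)/P(x,-y)\bigr)$, where $P$ is computed from the network. Logarithms are natural unless a base is shown. The *error* is the fraction of training instances whose margin is not positive. The *loss* is the average of $\log(1+e^{-\text{margin}})$, which is the negative conditional log-likelihood per instance.

**Theorem 1.** *Fix $\varepsilon>0$ and $\Gamma>0$. Given a balanced training set, it is NP-hard to distinguish between the following cases.*

- *Some MDL-optimal ABN, which is a TAN, has margin at least $\Gamma$ on every instance.*
- *Every ABN has margin at most $-\Gamma$ on at least a $1-\varepsilon$ fraction of the instances.*

The least error is $0$ in the first case and at least $1-\varepsilon$ in the second. The least loss is at most $e^{-\Gamma}$ in the first case and at least $(1-\varepsilon)\Gamma$ in the second. Unless P = NP, therefore, neither the best accuracy nor the least loss can be approximated within any constant factor. The same holds if the search is restricted to TANs, or to MDL-optimal ABNs.

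The construction also gives an unconditional example, in which the accuracy of the algorithm of [11] depends almost entirely on how it breaks ties.

**Theorem 2.** *For every $\varepsilon>0$ there is a balanced training set with two MDL-optimal TANs, one of error $0$ and one of error at least $1-\varepsilon$.*

By Cayley's formula there are $(n+1)^{n-1}$ ABNs, so exhaustive search takes time $n^n(nN)^{O(1)}$.

**Theorem 3.** *Assume the Strong Exponential Time Hypothesis, and let $\gamma>0$. No algorithm finds an ABN of minimum error, or an ABN of minimum loss, in time $n^{(1-\gamma)n}(nN)^{O(1)}$, even for balanced training sets. The same holds for TANs.*

For comparison, under the MDL score even an optimal unrestricted Bayesian network can be found in time $2^n(nN)^{O(1)}$ [22]. All three theorems concern structure search with count-based parameters. They make no claim about discriminatively trained parameters.

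## 3 Background

We first recall the analysis of [11] for binary variables. Put $cost(ij)=I(X_i;X_j\mid C)$, computed from the training set, and $\tau=(\log N)/N$. Up to a term independent of $F$, the MDL score of an ABN is
$$-N\sum_{e\in F}\bigl(cost(e)-\tau\bigr).$$
Kruskal's maximum spanning forest algorithm, run on the pairs of cost greater than $\tau$, therefore gives an MDL-optimal ABN however it breaks ties.

An instance of *Label Cover* consists of a simple bipartite graph with sides $A,A'$ and a map $\pi_{vv'}:[R]\to[R]$ for each edge $vv'$, where $v\in A$ and $v'\in A'$. A labeling $\sigma:A\cup A'\to[R]$ satisfies this edge if $\pi_{vv'}(\sigma(v))=\sigma(v')$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP theorem [2] and parallel repetition [20], in the regular form due to Feige [5].

**Fact A.** *For every $\delta>0$ there are constants $R,\beta,\beta'$ such that it is NP-hard to distinguish value $1$ from value at most $\delta$, on instances where all vertices of $A'$ have degree $\beta$ and all vertices of $A$ have degree $\beta'$.*

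The Strong Exponential Time Hypothesis (SETH) [12] says that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $s$ variables cannot be solved in time $O(2^{(1-\gamma)s})$. We use it with the sparsification lemma [12, 13].

**Fact B.** *For fixed $k$ and $\gamma>0$, a $k$-CNF formula on $s$ variables can be written, in time $2^{\gamma s}s^{O(1)}$, as a disjunction of at most $2^{\gamma s}$ $k$-CNF formulas on the same variables, in each of which every variable occurs $O_{k,\gamma}(1)$ times.*

## 4 Some Insights

Call a training set *positive* if, within each class, every pair of attributes takes all four pairs of values. Consider a balanced positive training set, and let $P_y$ be the empirical distribution of class $y$. Define
$$a_i(x_i)=\log\frac{P_+(x_i)}{P_-(x_i)},\qquad \varphi^y_{ij}(x_i,x_j)=\log\frac{P_y(x_i,x_j)}{P_y(x_i)P_y(x_j)},\qquad w_{ij}=\varphi^+_{ij}-\varphi^-_{ij}.$$
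With maximum likelihood parameters, the margin of an ABN on $(x,y)$ is $yL_F(x)$, where
$$L_F(x)=\sum_i a_i(x_i)+\sum_{ij\in F}w_{ij}(x_i,x_j).\tag{1}$$
We call $yL_F(x)$ the *plain margin*. It does not depend on the directions of the arcs, and it is the only margin we need to control.

**Lemma 4.** *Repeat every instance of a balanced positive training set $K=8(\alpha+1)(n+1)$ times. Then every margin of every ABN is within $1$ of the plain margin.*

*Proof.* Repetition does not change plain margins, and it makes every relevant count at least $K$. A margin is a signed sum of the logarithms of $4(n+1)$ counts with their offsets. Each offset changes one logarithm by at most $2\alpha/K$. ∎

Most of our attributes will rarely equal $1$. An edge then matters mainly when both its ends equal $1$.

**Lemma 5.** *Suppose that in one class two attributes equal $1$ with probabilities $p$ and $q$, and both equal $1$ with probability $c>0$. If $p,q,c/p,c/q\le1/4$, then*
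$$\varphi(1,1)=\log\frac c{pq},\qquad|\varphi(1,0)|\le2\Bigl(\frac cp+q\Bigr),\qquad|\varphi(0,0)|\le4(c+pq),$$
*and symmetrically for $\varphi(0,1)$. If also $c\ge pq$, their mutual information in that class is within $2c$ of $c\log(c/pq)$.*

*Proof.* We have $\varphi(1,0)=\log(1-c/p)-\log(1-q)$ and $\varphi(0,0)=\log\bigl(1+\frac{c-pq}{(1-p)(1-q)}\bigr)$. Now use $|\log(1+t)|\le2|t|$ for $|t|\le1/2$.

For the last claim, the cell $(1,1)$ contributes $c\log(c/pq)$. Each of the cells $(1,0)$ and $(0,1)$ contributes between $-(c-pq)$ and $0$, because $t\log(t/t')\ge t-t'$. The cell $(0,0)$ contributes between $0$ and $\frac{16}{9}(c-pq)$. ∎

By (1), each training instance imposes a linear inequality on the edges of $F$. This linearity also underlies the integer program of [18]. We study such inequalities on their own first.

A *forest system* consists of a set $V$ of $\nu$ vertices, a weight $b(e)\in\{0,\dots,\beta\}$ for each pair $e$ of vertices, and a list of $M$ *tests* $(S,\theta)$. Here $\beta\ge1$, the set $S\subseteq V$ is nonempty, and $\theta$ is an integer with $1\le\theta\le\beta\nu$. A forest $F$ on $V$ *passes* the test if the weight $b(F[S])$ of its edges inside $S$ is at least $\theta$. Thus
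$$\operatorname{slack}_F(S,\theta)=2b(F[S])-2\theta+1$$
is at least $1$ if $F$ passes and at most $-1$ if it fails.

A forest is *heavy* if it has maximum total weight and has no edge of weight zero. Let $\Delta$ be the largest number of tests containing one vertex. The *load* of the system is $\nu\Delta/M$.

Acyclicity lets a forest encode a choice. A *gadget of weight $\omega$* consists of two vertices $v,r$ and a set $Y$ of further vertices. The pairs $vh$ and $rh$ with $h\in Y$ have weight $\omega$, and all other pairs in the gadget have weight $0$. A forest *selects* $h\in Y$ if it contains both $vh$ and $rh$.

**Lemma 6.** *A forest $F$ selects at most one element of a gadget. For every $Y'\subseteq Y$,*
$$b\bigl(F[\{v,r\}\cup Y']\bigr)\le\omega\bigl(|Y'|+\mathbf 1[F\text{ selects an element of }Y']\bigr),$$
*with equality if $F$ contains $rh$ for all $h\in Y$.*

*Proof.* Two selected elements would form a cycle with $v$ and $r$. A selected element contributes $2\omega$. Any other element contributes at most $\omega$, and exactly $\omega$ if it is joined to $r$. ∎

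The main difficulty is to turn tests into training instances, because the instances also determine the coefficients in (1). Earlier reductions, such as [17], build data with prescribed pairwise counts. For Theorem 1 the instances that adjust the counts must be a tiny fraction of the data, and an unknown solution must classify all of them correctly. We must also prevent any forest from shifting $L_F$ far in one direction, since always predicting one class is right half the time.

There is a limit to what can be arranged. The network fitted by maximum likelihood agrees with the data on the vertices and edges of $F$. So the mean plain margin in either class is a Kullback–Leibler divergence, and is nonnegative. In particular, Theorem 1 fails for $\varepsilon=0$. Our construction puts nearly all the ones into a few instances, which then carry very large margins.

## 5 The Reductions

### 5.1 From Label Cover to a forest system

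Fix $\eta>0$, put $k=\lceil3/\eta\rceil$, and take an instance from Fact A with $\delta=k^{-3}$.

1. For each $v\in A\cup A'$, create a separate gadget on $v$, $r_v$ and $Y_v=\{h_{v,1},\dots,h_{v,R}\}$. Its weight is $1$ if $v\in A$ and $\beta$ if $v\in A'$. Pairs between gadgets have weight $0$.
2. For each $v'\in A'$ and each function $f:[R]\to[k]$, let
$$Y'_{v'}=\{h_{v',j}:f(j)=1\},\qquad Y'_v=\{h_{v,j}:f(\pi_{vv'}(j))\ne1\}\quad\text{for each neighbor $v$ of $v'$}.$$
3. Create one test for each such $(v',f)$. Its set is the union of $\{v,r_v\}\cup Y'_v$ over $v'$ and its neighbors. Its threshold is $\beta|Y'_{v'}|+\sum_{v\sim v'}|Y'_v|+\beta$.

Comparing labels through subsets of the label set goes back to the set cover reductions of [16, 5]. Label Cover was applied to linear inequalities in [1].

**Proposition 7.** *The load of this system is bounded by a constant depending only on $\eta$. If the Label Cover instance has value $1$, some heavy forest passes every test. If its value is at most $\delta$, every forest passes at most an $\eta$ fraction of the tests.*

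### 5.2 From a forest system to a training set

Fix $\eta,\Gamma>0$ and integers $\beta,\rho\ge1$. Take a system with weights at most $\beta$ and load at most $\rho$. Let $H$ and $\kappa$ be sufficiently large integer constants, depending on $\beta,\rho,\Gamma$, and put $W=\log H$. Let $Q$ be the least multiple of $H^{2\beta}$ that is at least $\max(1000,1/\eta)$.

1. Let $B=V^+\cup V^-\cup\{z^+,z^-,z^0\}$, where $V^+$ and $V^-$ are copies of $V$. The *mirror* map exchanges the superscripts $+$ and $-$ and fixes $z^0$. A *pattern* is a nonempty subset of $B$, and a *template* is a list of patterns. Put
$$g=Q\Delta,\quad m=QM+1,\quad J=3\beta|B|^2QM,\quad U=HJ,\quad d=(2\nu+1+9H)U.$$

2. For each test $(S,\theta)$, give class $+$ exactly $Q$ copies of a *test template*. It consists of the pattern $S^+$, one pattern $\{z^+\}$, and $2\theta$ patterns $\{z^-\}$.

3. Give class $+$ one more template, the *padding template*, made of two-element and one-element patterns. Write $u_+(i)$ for the number of patterns containing $i$, and $u_+(ij)$ for the number containing both $i$ and $j$, counted over all $m$ templates. Choose the two-element patterns so that, for distinct $i,j\in V$,
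$$u_+(i^+j^+)=g\,(2b(ij)+1),\qquad u_+(i^-j^-)=g\,(2b(ij)+1)H^{-2b(ij)},$$
and so that $u_+(e)=g$ for every other pair $e$ in $B$. Then choose the one-element patterns so that
$$u_+(z^+)=HU,\qquad u_+(z^0)=8HU,\qquad u_+(i)=U\ \text{ for all other }i\in B.$$

4. Give class $-$ the mirror images of these $m$ templates, and define $u_-$ accordingly.

5. Choose a prime $T$ with $d^\kappa\le T\le2d^\kappa$. The attributes are the elements of $\mathbb Z_T\times B$. Call $\{t\}\times B$ *block* $t$.

6. For each template $(S_1,S_2,\dots)$ of class $y$, and each $t,t'\in\mathbb Z_T$ with $t'\ne0$, create an instance of class $y$. Its ones are exactly the attributes $(t+lt',i)$ with $i\in S_l$, for $l=1,2,\dots$.

7. Repeat every instance $K$ times, as in Lemma 4.

The construction takes polynomial time and gives a balanced training set. The padding instances make up a fraction $1/m\le\eta$ of it.

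**Proposition 8.**

*(a) For every heavy forest $F_0$ there is an MDL-optimal TAN whose margin is at least $\Gamma$ on all padding instances and on all instances from tests that $F_0$ passes, and at most $-\Gamma$ on all instances from tests that $F_0$ fails.*

*(b) If every forest passes at most an $\eta$ fraction of the tests, then every ABN has margin at most $-\Gamma$ on at least a $1-3\eta$ fraction of the instances.*

### 5.3 From satisfiability to a forest system

Take a $k$-CNF formula on $s$ variables, with $s$ large, no empty clause, and a bounded number of occurrences of each variable. We group variables into bundles of logarithmic size, a device familiar from [15].

1. Put $\lambda=\lfloor\log_2s-3\log_2\log_2s\rfloor$. Split the variables into $\lceil s/\lambda\rceil$ *bundles* of size $\lambda$, adding unused variables if necessary.
2. Color the bundles greedily with $O(\lambda)$ colors, so that bundles meeting a common clause have different colors.
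3. For each color $\chi$, create a vertex $r_\chi$ and a set $Y_\chi$ of vertices indexed by $\{0,1\}^\lambda$. For each bundle of color $\chi$, create a vertex $v$ and make $(v,r_\chi,Y_\chi)$ a gadget of weight $1$. All remaining pairs have weight $0$.
4. Create one test for each clause. For every bundle $v$ meeting the clause, with color $\chi$, its set contains $v$, $r_\chi$, and the set $Y'_v\subseteq Y_\chi$ of assignments to that bundle which satisfy the clause. Its threshold is $1+\sum_v|Y'_v|$.

**Proposition 9.** *This system has $(1+o(1))s/\log_2s$ vertices and thresholds $O(s/\log^2s)$. Some forest passes every test if and only if the formula is satisfiable.*

### 5.4 A training set with few attributes

Section 5.2 multiplies the number of attributes, which Theorem 3 cannot afford. The following construction gives up the gap and adds only a few attributes. Take a system with weights in $\{0,1\}$ and largest threshold $\Theta$. Put $H=\kappa M$ for a large absolute integer constant $\kappa$, and let $W=\log H$.

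1. The *main* attributes are the elements of $V$ and $z_1,\dots,z_{2\Theta-1}$. Let $n_0$ be their number. Put $\zeta_i=0$ for $i\in V$ and $\zeta_i=1$ for the other main attributes, and extend $b$ by zero. Let $U=n_0MH^6$ and $m=n_0HU$.

2. Describe a row by its set of ones. Give class $+$ the row $S\cup\{z_1,\dots,z_{2\theta-1}\}$ for each test $(S,\theta)$. Give class $-$ the row $\{z_1\}$, repeated $M$ times. Call these $2M$ rows *open*.

3. Add padding rows with two ones, then with a single one, then with none, until each class has $m$ rows and the numbers of rows containing each pair and each attribute are
$$u_-(ij)=MH^2,\quad u_+(ij)=MH^{2+2b(ij)-\zeta_i-\zeta_j},\quad u_-(i)=U,\quad u_+(i)=UH^{-\zeta_i}.$$

4. Add attributes $o_1,\dots,o_4$, and expand each row into eight instances, according to the equalities $o_1=o_2$ and $o_3=o_4$.
   - An open row receives the eight settings in which exactly one equality holds.
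   - A padding row of class $+$ receives, twice each, the four settings in which both hold.
   - A padding row of class $-$ receives, twice each, the four settings in which neither holds.

5. Repeat every instance $K$ times, as in Lemma 4.

This gives a balanced training set with $\nu+2\Theta+3$ attributes, in time polynomial in $\nu$ and $M$.

**Proposition 10.** *If some forest passes every test, then some TAN has loss less than $(K\log2)/N$, and every ABN with loss below this bound has error $0$. Otherwise every ABN has positive error.*

## 6 Proof

### 6.1 Proof of Proposition 7

We have $\nu\le(\beta+1)|A'|(R+2)$, $\Delta\le\beta'k^R$ and $M=|A'|k^R$. So the load is at most $\beta'(\beta+1)(R+2)$.

Given a forest, let $\sigma(v)$ be the index of the element it selects in the gadget of $v$, or an arbitrary label if it selects none. By Lemma 6, passing the test $(v',f)$ implies
$$\beta\,\mathbf 1[f(\sigma(v'))=1]+\sum_{v\sim v'}\mathbf 1[f(\pi_{vv'}(\sigma(v)))\ne1]\ge\beta.\tag{2}$$

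Suppose a labeling $\sigma$ satisfies every edge. In each gadget take all the edges $r_vh$ and the edge $vh_{v,\sigma(v)}$. This is a spanning tree of each gadget, and hence a heavy forest. Lemma 6 holds for it with equality, so it passes whenever (2) holds. All projected labels equal $\sigma(v')$, so the left side of (2) is always exactly $\beta$.

Now suppose the value is at most $k^{-3}$, and let $\sigma$ come from any forest. Let $t(v')$ be the number of distinct labels $\pi_{vv'}(\sigma(v))$ over $v\sim v'$. At most a $1/k$ fraction of the vertices $v'$ have $t(v')\le k^2$. Otherwise, giving each $v'$ its most frequent projected label would satisfy more than a $k^{-3}$ fraction of the edges.

Inequality (2) requires that $f(\sigma(v'))=1$, or that $f$ avoid the value $1$ on all projected labels. For a uniformly random $f$ this has probability at most $1/k+(1-1/k)^{t(v')}$. The fraction of tests passed is therefore at most $2/k+e^{-k}\le\eta$. ∎

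### 6.2 Proof of Proposition 8

Throughout this proof, $O(\cdot)$ hides only absolute constants. Note that $m$, $H|B|^2$ and $1/\eta$ are all at most $d$, and that $|B|\le5\nu$.

**The padding template exists.** The test templates contribute at most $g$ to a pair in $V^+$, and nothing to other pairs. The prescribed pair counts are positive integers, are at least $g$ on $V^+$, and are at most $3\beta g\le3\beta QM$. They can therefore be reached with at most $J$ two-element patterns.

At that point each element lies in at most $2\beta\nu QM+3\beta|B|QM\le J$ patterns. So the single counts can also be reached, and the padding template of class $y$ contains at least $u_y(i)-J$ patterns $\{i\}$.

Since $\sum_iu_y(i)=d$, a template has at most $d<T$ patterns, and an instance has at most $d$ ones. As $T$ is prime, the patterns of a template go to distinct blocks. Over the choice of $(t,t')$, any two of them go to a uniformly random ordered pair of distinct blocks.

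**The pairwise tables.** Call a pair of attributes *inner* if it lies within a block, and *cross* otherwise. A cross pair of two copies of $z^0$ is a *link*. Fix a class $y$, and use $p,q,c$ as in Lemma 5. The attribute $(t,i)$ equals $1$ with probability $u_y(i)/(mT)\le d/(mT)$.

For an inner pair, $c=u_y(ij)/(mT)$. Since $1\le u_y(ij)\le3\beta g$, $g/m\le\rho/\nu$ and $U\le u_y(i)\le d$, we get
$$c\le\frac{3\beta\rho}{\nu T},\qquad\frac cp,\ \frac cq\le\frac1{H|B|^2},\qquad\frac T{d^2}\le\frac c{pq}\le dT.\tag{3}$$

For a cross pair of copies of $i$ and $j$, possibly with $i=j$, we have $c=\bar u/(mT(T-1))$. Here $\bar u$ counts the ordered pairs of distinct positions in a common template whose patterns contain $i$ and $j$ respectively. The padding template alone supplies at least $(u_y(i)-J)(u_y(j)-J-1)$ of them. For $H\ge8$ it follows that
$$\tfrac12u_y(i)u_y(j)\le\bar u\le u_y(i)u_y(j),\tag{4}$$
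and hence
$$c\le\frac{d^2}{T^2},\qquad\frac cp,\ \frac cq\le\frac{2d}T,\qquad\frac m2\le\frac c{pq}\le2m.\tag{5}$$
Thus the training set is positive, and all of Lemma 5 applies to every pair.

**The terms of (1).** For any forest $F$ on the attributes and any training instance, the following hold.

1. If the instance has $k^+$ ones at copies of $z^+$ and $k^-$ ones at copies of $z^-$, the vertex terms sum to $W(k^+-k^-)+O(1)$. Indeed, the sum of $a_i(0)$ over all attributes vanishes by mirror symmetry. Changing a copy of $i$ to $1$ adds $\log(u_+(i)/u_-(i))+O(d/T)$, and there are at most $d$ such changes.

2. The edges with both ends $0$ contribute $O(\beta\rho)$ in total. There are fewer than $|B|T$ of them, and each contributes $O(\beta\rho/(\nu T)+d^2/T^2)$.

3. An edge with exactly one end $1$ contributes $O(1/(H|B|^2))$ if it is inner, and $O(d/T)$ if it is cross.

4. An inner edge with both ends $1$ contributes
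$$\log\frac{u_+(ij)}{u_-(ij)}-\log\frac{u_+(i)}{u_-(i)}-\log\frac{u_+(j)}{u_-(j)}.$$
This equals $2Wb(e)$ for the copy in $V^+$ of a pair $e$. It is always at most $2\beta W$ in absolute value.

5. A link contributes $0$, because the mirror fixes $z^0$ and so the two classes have the same table.

**Test instances.** Call a test instance *clean* for $F$ if no cross edge of $F$ joins two of its ones, and at most $T/d$ cross edges of $F$ meet its ones. Write $F_t^y$ for the restriction of $F$ to $\{t\}\times V^y$, regarded as a forest on $V$.

Consider a clean instance of class $+$ from the test $(S,\theta)$, with $S^+$ placed in block $t$. Its vertex terms sum to $W(1-2\theta)+O(1)$. The edges joining two ones are exactly those of $F_t^+[S]$, and they contribute $2Wb(F_t^+[S])$. The instance has at most $2\beta|B|$ ones, each meeting fewer than $|B|$ inner edges. By items 2 and 3, all other edges together contribute $O(\beta\rho)$.

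The case of class $-$ is symmetric. By Lemma 4, the margin on a clean instance of class $y$ is therefore
$$W\operatorname{slack}_{F_t^y}(S,\theta)+O(\beta\rho).\tag{6}$$
The error term does not grow with $H$. For large $H$, the margin is at least $\Gamma$ if $F_t^y$ passes the test and at most $-\Gamma$ if it fails.

**Proof of (b).** Fix $F$ and a test template, and choose one of the template's instances at random. A given cross edge joins two ones with probability at most $d^2/(T(T-1))$. So some cross edge of $F$ does so with probability at most $2d^3/T$.

A given attribute equals $1$ with probability at most $d/T$, so the expected number of edges of $F$ meeting a one is at most $2d^2$. By Markov's inequality, this number exceeds $T/d$ with probability at most $2d^3/T$. Hence at most a fraction $4d^3/T\le\eta$ of the test instances are not clean.

In a uniformly random test instance, the test is uniform and independent of the class $y$ and of the block $t$ that receives $S^y$. So $F_t^y$ passes it with probability at most $\eta$. The padding instances account for at most a further $\eta$. On all remaining instances, (6) gives margin at most $-\Gamma$.

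**The order of the costs.** For (a) we need to know how Kruskal's algorithm behaves. Give each inner pair that lies in a copy of $V^+$ or $V^-$ its weight from the system, and give all other inner pairs weight $0$. By Lemma 5, (3) and $T\ge d^\kappa$, an inner pair has
$$cost(e)=\frac{u_+(e)+u_-(e)}{2mT}\,\bigl(1+O(1/\kappa)\bigr)\log T.$$
If its weight is $b$, then
$$\frac{u_+(e)+u_-(e)}g=(2b+1)(1+H^{-2b})\in[2b+1,\,2b+2].$$
So for $\kappa$ large in terms of $\beta$, inner pairs of larger weight have strictly larger cost. Inner pairs of the same positive weight have exactly the same cost, because their tables agree up to exchanging the classes.

Every inner pair costs at least $1/(dT)$. For a cross pair, Lemma 5 and (5) place the mutual information in each class between
$$c\bigl(\log(m/2)-2\bigr)\quad\text{and}\quad c\bigl(\log(2m)+2\bigr).$$
A cross pair thus costs at most $d^3/T^2$, which is less than any inner pair.

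Since $m\ge1000$, the two displayed bounds are within a factor $3$ of each other, and the lower one exceeds $c$. By (4), a link has $\bar u\ge32H^2U^2$, while any other cross pair has $\bar u\le8H^2U^2$. So links cost more than all other cross pairs, and more than $1/(mT(T-1))$.

Finally, $N=2mT(T-1)K$ with $m\le T\le K$. Hence $\log N\le2K$ and $\tau\le1/(mT(T-1))$. All inner pairs and all links are therefore above the threshold.

**Proof of (a).** Run Kruskal's algorithm, breaking ties in favor of copies of edges of $F_0$. Since $F_0$ is heavy, the algorithm first builds $F_0$ in every copy of $V^+$ and $V^-$. It then completes each block to a tree with pairs of weight zero, and joins the blocks by links.

The result $F$ is an MDL-optimal TAN whose only cross edges are links. It satisfies $b(F_t^y[S])=b(F_0[S])$ for all $t,y,S$. No test instance has a one at a copy of $z^0$, so every test instance is clean, and (6) gives the claimed margins.

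A padding instance of class $+$ has $k^+\ge HU-J$ and $k^-\le U$. At most $J$ inner edges join two of its ones. At most $d|B|$ inner edges have exactly one end $1$, and together they contribute $O(d/(H|B|))=O(U)$. By items 1–5 and Lemma 4, its margin is at least
$$W\bigl((H-1)U-(2\beta+1)J\bigr)-O(U+\beta\rho).$$
Since $U=HJ$, this exceeds $\Gamma$ for large $H$. The case of class $-$ is symmetric. ∎

### 6.3 Proof of Proposition 9

There are $(1+o(1))s/\log_2s$ bundles. Since $2^\lambda\le s/\log_2^3s$, there are $O(s/\log^2s)$ other vertices, and each threshold is at most $1+k2^\lambda$.

The gadgets used in one test have different colors. They are therefore disjoint, and pairs between them have weight zero. By Lemma 6, a forest that passes the test selects an element of some $Y'_v$. If it passes all tests, its selections, completed arbitrarily, satisfy the formula.

Conversely, take a satisfying assignment. Join each $r_\chi$ to all of $Y_\chi$, and attach each bundle vertex as a leaf to the vertex representing its assignment. This forest passes every test, by the equality case of Lemma 6. ∎

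### 6.4 Proof of Proposition 10

The prescribed pair counts lie between $M$ and $MH^4$, and the open rows contribute at most $M$ to each. Once the pair counts are reached, each attribute lies in at most $n_0MH^4\le U/H$ rows of each class. Once the single counts are reached, each class has at most $n_0U\le m$ rows. So step 3 can be carried out.

For pairs of main attributes, $p,q,c/p,c/q\le1/(n_0H)$. We have $a_i(1)=-W\zeta_i$ and $w_{ij}(1,1)=2Wb(ij)$ exactly. All other terms of (1) on main attributes are $O(1/n_0)$, directly for the vertex terms and by Lemma 5 for the edge terms.

Within the eight instances of any row, each of $o_1,\dots,o_4$ is uniform, and each of $o_1,o_2$ is independent of each of $o_3,o_4$. So every term involving these attributes vanishes, except for the edges $o_1o_2$ and $o_3o_4$. The ends of either edge are equal with probability $1-M/(2m)$ in class $+$ and $M/(2m)$ in class $-$. Such an edge contributes $\Lambda$ when its ends are equal and $-\Lambda$ otherwise, where
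$$\Lambda=\log\frac{2m-M}M\ge\log\frac mM\ge7W.$$

The training set is positive, so Lemma 4 applies. For an instance whose main ones form the set $S'$,
$$L_F(x)=W\Bigl(2b(F[S'])-\sum_{i\in S'}\zeta_i\Bigr)+E_F(x)+O(1),\tag{7}$$
where $E_F(x)$ is the contribution of whichever of $o_1o_2$ and $o_3o_4$ lie in $F$.

Suppose no forest passes every test, and let $F$ be arbitrary. Then $F[V]$ fails some test. The term $E_F$ averages to zero over the eight instances of that test's row, so it is nonpositive on one of them. By (7), that instance has margin at most $-W+O(1)<0$.

Suppose instead that $F_0$ passes every test. Extend $F_0\cup\{o_1o_2,o_3o_4\}$ to a spanning tree $F$. The weights are nonnegative, so $F[V]$ still passes every test.

- On the $16MK$ open instances, $E_F=0$ and the margin is at least $W-O(1)$.
- On the fewer than $16mK$ padding instances, $|S'|\le2$, and the margin is at least $2\Lambda-2W-O(1)\ge\log(m/M)+W-O(1)$.

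Since $\log(1+e^{-t})\le e^{-t}$, the sum of the losses is $O(MK/H)=O(K/\kappa)$. For large $\kappa$ this is less than $K\log2$. Finally, a misclassified instance and its copies contribute at least $K\log2$ to the sum of the losses. So every ABN below this bound has error $0$. ∎

### 6.5 Proofs of the theorems

**Theorem 1.** Put $\eta=\varepsilon/3$, and apply Sections 5.1 and 5.2 to an instance from Fact A. By Propositions 7 and 8, value $1$ leads to the first case of the theorem, and value at most $\delta$ leads to the second. ∎

**Theorem 2.** Take $V=\{1,2,3\}$, all weights equal to $1$, and the single test $(\{1,2\},1)$. The heavy forest $\{12,13\}$ passes it, and the heavy forest $\{13,23\}$ fails it. Apply Proposition 8(a) to both, with $\eta=\varepsilon$ and $\Gamma=1$. ∎

**Theorem 3.** Suppose such an algorithm exists for some $\gamma\in(0,1)$. Given a $k$-CNF formula on $s$ variables, use Fact B to obtain at most $2^{\gamma s/2}$ formulas with boundedly many occurrences of each variable. Apply Sections 5.3 and 5.4 to each. Every resulting training set has $N=s^{O(1)}$ and $n=(1+o(1))s/\log_2s$, so $n^n\le2^{(1+o(1))s}$.

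By Propositions 9 and 10, an optimal network has error $0$ exactly when the corresponding formula is satisfiable. This is true whether we minimize error or loss, and whether we search over ABNs or over TANs. We can therefore decide $k$-SAT in time $2^{(1-\gamma/2+o(1))s}$ for every $k$, contrary to SETH. ∎
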